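# Sample Complexity of Deep ReLU Networks: A Quadratic Law in the Stable Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectrally normalized margin bounds are a standard way to control the generalization of deep networks through the size of their weights. When they are expressed in Frobenius norms, the known bounds for ReLU networks carry a factor of the width, a factor exponential in the depth, or a slow rate in the sample size. The width factor can be removed for smooth activations and for networks with one hidden layer. This leaves a basic question: *Can it be removed for deep ReLU networks, and if not, what should replace it?* We answer both parts. Suppose that every layer has spectral norm at most $1$ and squared Frobenius norm at most $r$. We prove that $\widetilde O(L^3r^2/\gamma^2)$ examples suffice at depth $L$ and margin $\gamma$, at every width. We also prove that $r^{2-\delta}/\gamma^2$ examples are necessary already at depth three, for every fixed $\delta>0$ and all margins below an inverse polylogarithm of $r$. When the Frobenius norm measures distance from a reference network, the full width factor is necessary, up to the same slack. In particular, the bound of Daniely and Granot (2019) for smooth activations does not extend to the ReLU, a case they left open. The lower bound uses the Fourier transform to make one ReLU layer translate a stored codeword and a second layer decode it locally.

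**Keywords:** margin bounds, stable rank, sample complexity, Fourier analysis, locally decodable codes

## 1 Introduction

A common explanation for the success of overparameterized networks is that their capacity depends on the *size* of the weights more than on their number (Bartlett, 1998). Two norms are especially natural. The spectral norm of a layer bounds how much it amplifies a perturbation, and the Frobenius norm is the quantity that weight decay penalizes. The squared ratio of the Frobenius norm to the spectral norm is called the *stable rank*.

These norms suggest the complexity measure

$$
\frac{\prod_{l}\|W_l\|_{\rm op}^2}{\gamma^2}\;\sum_{l}\frac{\|W_l-W_l^0\|_F^2}{\|W_l\|_{\rm op}^2},\tag{1}
$$

where $W_l$ are the weight matrices, $\gamma$ is the margin, and the reference matrices $W_l^0$ are usually zero or the initialization. Measures of this form are used in empirical studies of generalization (Jiang et al., 2020).

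However, the theorems behind (1) bound the sample complexity only by (1) *times the width* (Bartlett et al., 2017; Neyshabur et al., 2018). When the stable ranks are comparable to the width, this is no better than counting parameters. Daniely and Granot (2019) removed the extra factor at constant depth for smooth activations, and left the ReLU open. They later covered the ReLU for networks with one hidden layer (Daniely and Granot, 2024). For deeper ReLU networks, every lower bound that we know of is consistent with (1).

This paper asks: *How many examples does a deep ReLU network need when only its spectral and Frobenius norms are controlled?* We find that (1) is not a valid bound once there are two hidden layers. With zero reference matrices, the width can be replaced by the stable rank of the next layer, and by essentially nothing smaller. With general reference matrices, the width itself is needed.

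### 1.1 Our Contributions

**A width-independent bound at the standard rate.** In Theorem 4.1, we prove a margin bound with rate $m^{-1/2}$ in the sample size $m$, up to logarithms. Its complexity term is

$$
\Big(\sum_l (r_l\,r_{l+1})^{1/3}\Big)^3,
$$

where $r_l$ bounds the stable rank of layer $l$. Only adjacent layers are multiplied, and neither the width nor the input dimension appears.

**Necessity of the width factor.** In Theorem 4.2, we construct a depth-three network of width $h$ with the following property. Moving only its first layer, by Frobenius distance at most $R$, shatters $h^{1-\delta}R^2/\gamma^2$ points. Corollary 4.3 deduces that the quadratic dependence on the stable rank in our upper bound has the optimal exponent.

**Impossibility of size-independent bounds near a reference.** In Theorem 4.4, we show that at depth three the capacity is unbounded even when the distance from the reference and the margin are absolute constants.

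For networks whose norms are measured from zero, the picture is as follows.

> *Sample complexity is linear in the stable rank with one hidden layer and quadratic with two. Further layers do not raise the exponent.*

## 2 Related Work

**Spectrally normalized bounds.** Bartlett et al. (2017) cover a network layer by layer using the $(2,1)$-norm, which can exceed the Frobenius norm by the square root of the width. Neyshabur et al. (2018) give a PAC-Bayesian bound in Frobenius norms with an explicit width factor. We borrow from Bartlett et al. the way the approximation error is divided among the layers.

**Width-independent bounds.** Neyshabur et al. (2015), Golowich et al. (2018) and Sellke (2023) avoid the width by multiplying the Frobenius norms of all layers. The closest upper bound to ours is that of Hsu et al. (2021). By subsampling the weight matrices, they obtain a bound polynomial in the depth and the stable ranks, with rate $m^{-1/4}$. Our proof combines subsampling with the randomized multiscale approximation of a neuron that Daniely and Granot (2024) used for one hidden layer. The new ingredient is an invariant that lets this step be repeated without its cost compounding.

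**Lower bounds.** Vardi et al. (2022) show that spectral norms alone cannot give width-independent bounds, even with one hidden layer. Their lower bound is linear in the stable rank. Daniely and Granot (2024) and Magen and Shamir (2023) show that Frobenius distance from a reference can fail to control capacity when a linear layer is followed by a specially chosen multivariate Lipschitz function. Our construction uses only coordinatewise ReLUs and matrices of bounded spectral norm.

**Locally decodable codes.** We use the classical decoding of Reed–Muller codes along lines; see Yekhanin (2012). Briët et al. (2017) connect locally decodable codes to the failure of uniform approximation by sample averages, for smooth functions on the Boolean cube. Here we show that such a decoder fits into two ReLU layers with a small loss of margin.

## 3 Problem Statement

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

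### 3.1 Networks and Normalization

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. A network of depth $L$ with $K$ outputs is a map

$$
f(x)=W_L\,\sigma\big(W_{L-1}\,\sigma(\cdots\sigma(W_1x))\big)\in\mathbb R^K .
$$

Its width is the largest size of a hidden layer. We assume that $\|x\|_2\le1$ and $\|W_l\|_{\rm op}\le 1$ for every $l$. By homogeneity, this loses no generality. If the inputs have norm at most $B$ and the spectral norms are at most $s_l$, one divides $W_l$ by $s_l$ and the margin by $B\prod_ls_l$.

### 3.2 Function Classes

**Bounded stable rank.** For $r_1,\dots,r_L\ge1$, let $\mathcal F(r_1,\dots,r_L;K)$ consist of all such networks with $\|W_l\|_F^2\le r_l$. The widths and the input dimension are unrestricted. Set

$$
r_{L+1}:=K,\qquad \Gamma:=\Big(\sum_{l=1}^L(r_lr_{l+1})^{1/3}\Big)^3 .
$$

We write $\mathcal F_{L,r}$ when $K=1$ and $r_1=\dots=r_L=r$.

**Bounded distance from a reference.** Fix a scalar depth-three network $W^0=(W_1^0,W_2^0,W_3^0)$ with spectral norms at most $1$. Define

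$$
\mathcal G(W^0,R):=\big\{x\mapsto W_3^0\sigma(W_2^0\sigma(W_1x)) :\ \|W_1\|_{\rm op}\le1,\ \|W_1-W_1^0\|_F\le R\big\}.
$$

Only the first layer moves, so lower bounds for this class also apply when all layers are trained.

### 3.3 Learning Tasks

We observe $m$ i.i.d. labeled examples $(x_i,y_i)$. For $K\ge2$, the margin is $M_f(x,y)=f(x)_y-\max_{c\ne y}f(x)_c$. For $K=1$, it is $M_f(x,y)=yf(x)$ with $y\in\{\pm1\}$.

A scalar class *$\gamma$-shatters* $x_1,\dots,x_m$ if there are thresholds $t_i$ such that, for every $y\in\{\pm1\}^m$, some $f$ in the class satisfies $y_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The fat-shattering dimension ${\rm fat}_\gamma$ is the supremum of such $m$.

**Remark 3.1 (From shattering to learning).** All of our lower bounds use thresholds $t_i=0$, so they apply to every learning algorithm. Put the uniform distribution on the shattered set and label it at random. The labels are realizable with margin $\gamma$, yet a learner that has seen at most half of the points has expected error at least $1/4$.

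### 3.4 Objectives and Questions

- **Sufficiency.** Is there a width-independent margin bound with rate $m^{-1/2}$ and polynomial dependence on the depth?
- **Necessity.** Is linear dependence on the stable rank, as in (1), enough?
- **Distance from a reference.** Can the Frobenius norm be measured from an arbitrary reference without a cost in the width?

## 4 Main Results

We start with the upper bound.

**Theorem 4.1 (Width-independent margin bound).** *Let $\gamma\in(0,1]$ and $\eta\in(0,1)$. For every data distribution, with probability at least $1-\eta$, every $f\in\mathcal F(r_1,\dots,r_L;K)$ satisfies*

$$
\mathbb P\big[M_f(x,y)\le0\big]\le\frac1m\sum_{i=1}^m\mathbf 1\{M_f(x_i,y_i)<\gamma\}+C\log^3(2m)\sqrt{\frac{\Gamma}{\gamma^2m}}+C\sqrt{\frac{\log(2/\eta)}{m}} .
$$

*If $K=1$, the class also satisfies ${\rm fat}_\gamma\le C\,\Gamma\gamma^{-2}\log^4(2\Gamma/\gamma)$.*

Hölder's inequality gives $\Gamma\le L^2\sum_lr_lr_{l+1}$. The corresponding term of Neyshabur et al. (2018) is $L^2h\sum_lr_l$, where $h$ bounds the size of every layer. Thus each occurrence of the width is replaced by the stable rank of the following layer, which is never larger.

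**Proof sketch for Theorem 4.1.** We express the preactivations of each layer in a small dictionary of functions on the sample. We then write each neuron as a sum of corrections of increasing precision, and keep each correction independently with a probability that falls with its size. The resulting errors are independent and centered, so their effect on the next layer is controlled by its Frobenius norm. The retained corrections form the next dictionary. Only the dictionaries have to be encoded, so the number of neurons never enters. The proof is in Appendix B.

One might expect the factor $r_{l+1}$ to be an artifact of this argument. The next result shows that a single weight matrix can contribute its squared Frobenius norm times the width.

**Theorem 4.2 (The width factor is necessary).** *For every $\delta\in(0,1)$ there is $h_0(\delta)$ such that the following holds. Let $d\ge h\ge h_0(\delta)$ be integers, let $1\le R\le\sqrt h$, and let $0<\gamma\le(\log_2h)^{-6/\delta}$. Then there is a reference network $W^0$, with input dimension $d$ and width at most $h$, such that*

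$$
{\rm fat}_\gamma\big(\mathcal G(W^0,R)\big)\ \ge\ h^{1-\delta}\,\min\Big\{d,\ \frac{R^2}{\gamma^2}\Big\}.
$$

*Each shattered point has exactly three nonzero coordinates, all equal to $1/\sqrt3$.*

In particular, no bound polynomial in $R$, $1/\gamma$ and the logarithm of the network size is valid at depth three. Likewise, the $(2,1)$-norm in the bound of Bartlett et al. (2017) cannot be replaced by the Frobenius norm.

**Proof sketch for Theorem 4.2.** Each trained column of $W_1$ stores the Fourier transform of a Reed–Muller codeword, which encodes nearly $h$ labels. An input selects a column and a position $p$. The first layer adds a multiple of the character associated with $p$ and takes absolute values. If the stored transform is flat, this multiplies it by the character, and hence translates the codeword by $p$. After translation, the requested label is the parity of the codeword along *every* punctured line through the origin. The second layer computes all these parities, and the output averages them. Reading the label from one coordinate would lose a factor of about $\sqrt h$ in the margin. Reading it from all lines at once loses only a polylogarithmic factor. The proof is in Appendix C.

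Together, the two theorems determine the exponent of the stable rank.

**Corollary 4.3 (Quadratic law).** *Let $\delta\in(0,1)$ and $L\ge3$. Let $r\ge h_0(\delta)$ be an integer, and let $0<\gamma\le(\log_2r)^{-6/\delta}$. Then*

$$
\frac{r^{2-\delta}}{\gamma^2}\ \le\ {\rm fat}_\gamma(\mathcal F_{L,r})\ \le\ C\,\frac{L^3r^2}{\gamma^2}\log^4\Big(\frac{2Lr}{\gamma}\Big).
$$

*Proof.* The upper bound follows from Theorem 4.1, since $\Gamma\le L^3r^2$. For the lower bound, apply Theorem 4.2 with $h=r$, $R=\sqrt r$ and $d\ge r/\gamma^2$. Every matrix involved has spectral norm at most $1$ and at most $r$ rows, so its squared Frobenius norm is at most $r$. For $L>3$, insert identity layers after the second hidden layer and use $\sigma\circ\sigma=\sigma$. ∎

In these statements the margin shrinks slowly as the network grows. Our last result shows that, near a reference, fixing the margin does not restore independence of the size.

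**Theorem 4.4 (No size-independent bound).** *For every $k\ge1$ there is a reference network $W^0$ of width $4^{k+1}$ such that ${\rm fat}_{1/8}(\mathcal G(W^0,1))\ge k$.*

The proof is in Appendix D.

**Remark 4.5 (Scope).** The reference networks in Theorems 4.2 and 4.4 are constructed for the purpose. These results therefore do not exclude better bounds around a random initialization. Corollary 4.3 involves no reference. Its two sides agree up to $r^\delta$, logarithms and a polynomial in $L$. We do not determine the exponent of $r$ at a fixed constant margin.

## 5 Interpreting the Regimes of Norm-Based Capacity

The following table compares bounds on ${\rm fat}_\gamma(\mathcal F_{L,r})$ at a fixed depth $L\ge3$. Constants and logarithms are suppressed, and the first row applies to networks of width $h$.

| Source | Type | Bound |
|---|---|---|
| Bartlett et al. (2017); Neyshabur et al. (2018) | upper | $hr/\gamma^2$ |
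| Golowich et al. (2018); Sellke (2023) | upper | $r^{L-1}/\gamma^2$ |
| Hsu et al. (2021) | upper | $r^2/\gamma^4$ |
| **Theorem 4.1** | upper | $r^2/\gamma^2$ |
| Vardi et al. (2022) | lower | $r/\gamma^2$ |
| **Corollary 4.3** | lower | $r^{2-\delta}/\gamma^2$ |

There are three regimes in the depth. At depth one the network is linear, and its capacity is of order $1/\gamma^2$. At depth two it is of order $r/\gamma^2$ (Golowich et al., 2018; Vardi et al., 2022). From depth three onward it is $r^2/\gamma^2$, in the sense of Corollary 4.3. The product of Frobenius norms therefore gives the right exponent through depth three and overestimates it afterwards.

Near a reference, the transition occurs at the same depth. With one hidden layer, the dependence on the width is at most polylogarithmic (Daniely and Granot, 2024). With two hidden layers and $d\ge h$, the covering bound of Bartlett et al. (2017) and parameter counting (Bartlett et al., 2019) give

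$$
{\rm fat}_\gamma\big(\mathcal G(W^0,R)\big)=\widetilde O\big(h\min\{d,R^2/\gamma^2\}\big).
$$

Theorem 4.2 matches both terms of the minimum up to $h^\delta$. The second layer of our construction never moves, so it contributes nothing to (1). Its rank nevertheless determines how many labels can be read from each column of the first layer.

## 6 ReLU Networks on the Cube

We now specialize to the setting of Daniely and Granot (2019). The inputs lie in $[-1,1]^d$, the hidden layers are $d\times d$, and the depth and spectral norms are $O(1)$. For the sigmoid and softplus activations, they prove sample complexity $\widetilde O(dR^2)$ at constant accuracy. Here $R$ bounds either the Frobenius norms or the Frobenius distances from reference matrices. Both versions fail for the ReLU.

**Corollary 6.1.** *Fix $\delta\in(0,1/2)$, and let $d$ be a sufficiently large power of two. Depth-three ReLU networks with $d\times d$ hidden layers and spectral norms at most $1$ shatter at least $d^{2-\delta}$ points of $[-1,1]^d$ with margin $1$, under either of the following constraints:*

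1. *Every layer is within Frobenius distance $R={\rm polylog}(d)$ of a fixed reference.*
2. *Every layer has squared Frobenius norm at most $R^2=\sqrt d\;{\rm polylog}(d)$.*

*Proof.* Apply Theorem 4.2 with $h=d$, radius $\sqrt d$ and $\gamma=(\log_2d)^{-6/\delta}$, and pad the matrices with zeros. Let $H_d$ be the symmetric orthogonal Walsh–Hadamard matrix. Replace each point $x$ by $\sqrt{d/3}\,H_dx$, which lies in $[-1,1]^d$. Replace $W_1$ by $t_1W_1H_d$ and $W_2$ by $t_2W_2$.

The margin becomes $1$ when $t_1t_2=t:=\sqrt3/(\gamma\sqrt d)$, and $t\le1$ for large $d$. The choice $(t_1,t_2)=(t,1)$ gives the first layer Frobenius norm at most $\sqrt3/\gamma$ and leaves the other layers fixed. This proves the first claim, with reference $(0,W_2^0,W_3^0)$. The choice $t_1=t_2=\sqrt t$ gives squared Frobenius norms at most $td=\sqrt{3d}/\gamma$, which proves the second. ∎

In these two cases, the bounds for smooth activations are $\widetilde O(d)$ and $\widetilde O(d^{3/2})$. ReLU networks under the same constraints need almost as many examples as they have parameters.

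## 7 Conclusion

We characterized how spectral and Frobenius norms control the sample complexity of deep ReLU networks. The products of adjacent stable ranks give a width-independent margin bound at the standard rate, and the resulting quadratic exponent is optimal from depth three onward. When the Frobenius norm is measured from a general reference, the width factor in the classical bounds is essentially necessary.

It remains open to remove the factor $r^\delta$, to treat constant margins, and to find the optimal dependence on the depth. In our construction, the first two limitations come mainly from the trade-off between the length of a Reed–Muller code and the number of queries needed to decode it.

## Appendix A. Preliminaries

### A.1 Standard Tools

**Maurey's lemma** (Pisier, 1981). Let $\mathcal D$ lie in the unit ball of a Hilbert space. For every $y\in{\rm conv}\,\mathcal D$ and every integer $n\ge1$, some average of $n$ elements of $\mathcal D$, with repetitions allowed, is within $n^{-1/2}$ of $y$.

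**Entropy integral** (see Bartlett et al., 2017). Suppose that a class of $[0,1]$-valued functions has empirical $L^2$ covering numbers at most $\mathcal N(\varepsilon)$ on every sample of size $m$. Fix $\alpha\in(0,1]$. With probability at least $1-\eta$, the population mean of every function in the class exceeds its empirical mean by at most

$$
C\Big(\alpha+\frac1{\sqrt m}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\sqrt{\frac{\log(2/\eta)}m}\Big).
$$

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $X_a$ be independent positive semidefinite $N\times N$ matrices with $\|X_a\|_{\rm op}\le1$, and let $\mu=\|\sum_a\mathbb EX_a\|_{\rm op}$. For $t\ge\mu$,

$$
\mathbb P\Big[\big\|\textstyle\sum_aX_a\big\|_{\rm op}\ge t\Big]\le N(e\mu/t)^t .
$$

**Sauer–Shelah lemma.** A subset of $\{\pm1\}^n$ of VC dimension $v$ has at most $\sum_{i\le v}\binom ni$ elements. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}$, a subset with at least $2^{n/2}$ elements shatters at least $n/10$ coordinates.

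### A.2 Translation by an Absolute Value

Let $G=\mathbb F_2^\nu$ and $N=2^\nu$, and write $e_p$ for the standard basis vectors of $\mathbb R^G$. The characters of $G$ are $\chi_\xi(x)=(-1)^{\langle\xi,x\rangle}$. The Fourier matrix $H_{\xi,x}=\chi_\xi(x)/\sqrt N$ is symmetric and orthogonal.

**Lemma A.1.** *Suppose that $u\in\mathbb R^G$ satisfies $\|Hu\|_\infty\le b/\sqrt N$. Then, for every $p\in G$,*

$$
H\,\big|H(u+be_p)\big|=u(\cdot+p)+be_0,
$$

*where the absolute value is taken coordinatewise.*

*Proof.* Let $g=H(u+be_p)$. Then

$$
\chi_\xi(p)g(\xi)=\chi_\xi(p)(Hu)(\xi)+b/\sqrt N\ge0,
$$

so this quantity equals $|g(\xi)|$. Now apply $H$. The constant vector $b/\sqrt N$ becomes $be_0$. Since $\chi_\xi(x)\chi_\xi(p)=\chi_\xi(x+p)$, the other term becomes $x\mapsto(H^2u)(x+p)=u(x+p)$. ∎

### A.3 Reed–Muller Codewords

Let $q\ge2$ be a power of two, let $s\ge1$, and put $N=q^s$ and $\nu=\log_2N$. Assume that

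$$
2\nu<q.\tag{2}
$$

This forces $q\ge8$ and $s<q/2$. Identify the additive group $G=\mathbb F_q^s$ with $\mathbb F_2^\nu$, and fix a nonzero $\mathbb F_2$-linear map $\tau:\mathbb F_q\to\mathbb F_2$. A *codeword* is a function

$$
c(x)=(-1)^{\tau(P(x))},\qquad P\in\mathbb F_q[x_1,\dots,x_s],\quad\deg P\le q-2 .
$$

A random codeword is obtained by choosing $P$ uniformly.

**Lemma A.2.** *Under (2), the following hold.*

1. *Every codeword satisfies $c(p)=\prod_{t\in\mathbb F_q\setminus\{0\}}c(p+tz)$ for all $p,z\in G$.*
2. *The values of a random codeword at any $q-1$ distinct points are independent uniform signs.*
3. *There is a set $I\subseteq G$ with $|I|\ge\max\{4,N/(2s^s)\}$ on which the values of a random codeword are independent uniform signs.*
4. *With probability at least $1/2$, the unit vector $u=c/\sqrt N$ satisfies $\|Hu\|_\infty\le2\sqrt{\nu/N}$.*

*Proof.* (1) The polynomial $t\mapsto P(p+tz)$ has degree at most $q-2$, and $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$. Its values therefore sum to zero. Applying $\tau$ gives the claim.

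(2) Given $q-1$ distinct points, a product of $q-2$ affine functions can be chosen to vanish at all but a prescribed one and to equal $1$ there. Evaluation at these points is thus a surjective linear map, so the values of $P$ are independent and uniform.

(3) Take $I=S^s$, where $S\subseteq\mathbb F_q$ has size $\lceil(q-1)/s\rceil$. Polynomials of degree less than $|S|$ in each variable interpolate arbitrary values on $I$. They have total degree at most $s(|S|-1)\le q-2$, so evaluation on $I$ is surjective. Moreover,

$$
|I|\ge N(1-1/q)^s/s^s\ge N/(2s^s),\qquad |S|\ge2\nu/s=2\log_2q\ge6.
$$

(4) Fix $\xi$ and let $Z=\sqrt N(Hu)(\xi)=N^{-1/2}\sum_x\chi_\xi(x)c(x)$. By part 2 and condition (2), the summands are $2\nu$-wise independent uniform signs. Hence $\mathbb EZ^{2\nu}\le(2\nu-1)!!\le\nu^\nu$. Markov's inequality gives $\mathbb P[|Z|>2\sqrt\nu]\le4^{-\nu}=N^{-2}$. A union bound over the $N$ frequencies completes the proof. ∎

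## Appendix B. Proof of Theorem 4.1

Fix inputs $x_1,\dots,x_m$ of norm at most $1$. Let $\mathcal E=\mathbb R^m$, with norm $\|g\|^2=\frac1m\sum_ig_i^2$. We regard the values of one neuron on the sample as an element of $\mathcal E$. A *layer* is a finite tuple $z=(z_j)$ of such elements, with $\|z\|^2=\sum_j\|z_j\|^2$. Matrices and $\sigma$ act on layers sample by sample, so

$$
\|W\sigma(z)-W\sigma(z')\|\le\|W\|_{\rm op}\|z-z'\|.
$$

A *dictionary* is a finite symmetric subset $\mathcal D$ of the unit ball of $\mathcal E$ that contains $0$. Define

$$
\|g\|_{\mathcal D}:=\inf\{a\ge0:g\in a\cdot{\rm conv}\,\mathcal D\},\qquad Q_{\mathcal D}(z):=\sum_j\|z_j\|_{\mathcal D}^2 .
$$

The quantity $Q_{\mathcal D}$ is the invariant that we carry through the network. The key point of the next lemma is that its value after a layer is controlled by the stable rank of that layer. The previous value enters only through the logarithmic parameter $T$.

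**Lemma B.1 (One layer).** *Fix a dictionary $\mathcal D$, numbers $Q,r\ge1$ and $\varepsilon\in(0,1]$, and an integer $T$ with $4^T\ge4Q/\varepsilon^2$. Put $n=900\,QrT^2/\varepsilon^2$. There is a family of at most $(|\mathcal D|+1)^{2n}$ dictionaries, each of size at most $n$, with the following property. Whenever*

$$
Q_{\mathcal D}(z)\le Q,\qquad\|z\|\le2,\qquad\|W\|_{\rm op}\le1,\qquad\|W\|_F^2\le r,
$$

*there are a dictionary $\mathcal D'$ in the family and a layer $z'$ such that*

$$
\|z'-W\sigma(z)\|\le\varepsilon,\qquad Q_{\mathcal D'}(z')\le1200\,rT.
$$

*The family does not depend on the dimensions of $z$ and $W$.*

*Proof.* We may ignore indices with $z_j=0$. Write $a_j=\|z_j\|_{\mathcal D}$ and $y_j=z_j/a_j\in{\rm conv}\,\mathcal D$.

**Step 1: Expand each neuron across scales.** For $0\le t\le T$, call $(j,t)$ *active* if $2^{-t}<\|y_j\|$. No pair with $t=0$ is active.

For an active pair, Maurey's lemma gives an average $y_{j,t}$ of $4^t$ elements of $\mathcal D$ with $\|y_{j,t}-y_j\|\le2^{-t}$. For an inactive pair, set $y_{j,t}=0$. This is also such an average, and it satisfies the same error bound.

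For each active $e=(j,t)$, let $w_e$ be column $j$ of $W$, and define

$$
g_e:=\frac{\sigma(y_{j,t})-\sigma(y_{j,t-1})}{3\cdot2^{-t}},\qquad\beta_e:=3a_j2^{-t}.
$$

Then $\|g_e\|\le1$. If $(j,t)$ is inactive, so is $(j,t-1)$, and the corresponding difference vanishes. Hence the terms $\beta_eg_e$ with a given $j$ sum to $a_j\sigma(y_{j,T})$. By homogeneity of $\sigma$, this is within $a_j2^{-T}$ of $\sigma(z_j)$. The layer $\bar z_i:=\sum_e\beta_ew_e(i)g_e$ therefore satisfies

$$
\|\bar z-W\sigma(z)\|\le2^{-T}\sqrt Q\le\varepsilon/2.\tag{3}
$$

For fixed $j$, the sum of $4^{-t}$ over active $t$ is at most $\frac43\|y_j\|^2$. Each $j$ has at most $T$ active scales. Consequently,

$$
\sum_e\beta_e^2\le12\|z\|^2\le48,\qquad\sum_{e=(j,t)}4^t\beta_e^2\le9QT,\qquad\sum_e\|w_e\|_2^2\le rT.\tag{4}
$$

**Step 2: Subsample the corrections.** Let $\rho=20rT/\varepsilon^2$ and $\pi_e=\min\{1,\rho\beta_e^2\}$. Keep each active $e$ independently with probability $\pi_e$. Let $\zeta_e=1/\pi_e$ if $e$ is kept, and $\zeta_e=0$ otherwise. Set

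$$
z'_i:=\sum_e\zeta_e\beta_ew_e(i)g_e,\qquad\mathcal D':=\{0\}\cup\{\pm g_e:e\text{ is kept}\}.
$$

We have $\mathbb E\zeta_e=1$ and $\beta_e^2\,{\rm Var}(\zeta_e)\le1/\rho$. Independence and (4) give

$$
\mathbb E\|z'-\bar z\|^2\le\frac{rT}\rho,\qquad\mathbb E\sum_{(j,t)\text{ kept}}4^t\le9\rho QT,
$$

$$
\mathbb E\sum_e\zeta_e\beta_e^2\le48,\qquad\mathbb E\sum_e\zeta_e\|w_e\|_2^2\le rT.
$$

By Markov's inequality and a union bound, there is an outcome in which each of these four quantities is at most five times its bound. Fix such an outcome. Then $\|z'-\bar z\|\le\varepsilon/2$, and (3) gives $\|z'-W\sigma(z)\|\le\varepsilon$.

**Step 3: Restore the invariant.** By the Cauchy–Schwarz inequality,

$$
Q_{\mathcal D'}(z')\le\sum_i\Big(\sum_e\zeta_e\beta_e|w_e(i)|\Big)^2\le\Big(\sum_e\zeta_e\beta_e^2\Big)\Big(\sum_e\zeta_e\|w_e\|_2^2\Big)\le1200\,rT.
$$

**Step 4: Count the dictionaries.** The kept pairs satisfy $\sum4^t\le45\rho QT=n$. There are thus at most $n/4$ of them, and $|\mathcal D'|\le1+n/2\le n$.

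Each $g_e$ is determined by a list of $4^t+4^{t-1}$ elements of $\mathcal D$, and the length of the list determines $t$. Neither $j$ nor $a_j$ is needed. Write these lists consecutively, each followed by a separator. The total length is at most $2n$. After padding with separators, $\mathcal D'$ is determined by a word of length $\lfloor2n\rfloor$ over an alphabet of size $|\mathcal D|+1$. ∎

**Proposition B.2 (Covering number).** *For $\varepsilon\in(0,1]$, the outputs of $\mathcal F(r_1,\dots,r_L;K)$ on the sample can be covered by balls of radius $\varepsilon$ in $\mathcal E^K$ whose number $\mathcal N$ satisfies*

$$
\log\mathcal N\le C\,\frac\Gamma{\varepsilon^2}\log^4\Big(\frac{2m\Gamma}\varepsilon\Big).
$$

*Proof.* **Step 1: Allocate the error.** For $1\le l\le L$, put $\varepsilon_l=\varepsilon(r_lr_{l+1}/\Gamma)^{1/3}$. Then

$$
\sum_l\varepsilon_l=\varepsilon,\qquad\sum_l\frac{r_lr_{l+1}}{\varepsilon_l^2}=\frac\Gamma{\varepsilon^2}.\tag{5}
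$$

Let $T=\lceil\log_2(4800\,\Gamma/\varepsilon^2)\rceil$ and $Q_l=1200\,r_lT$. Since $4^T\ge T2^T$ and $r_l/\varepsilon_l^2\le\Gamma/\varepsilon^2$, we have $4^T\ge4Q_l/\varepsilon_l^2$ for every $l$.

**Step 2: Choose the first dictionary.** Let $(v_k)$ be an orthonormal basis of the span of the inputs, and let $\phi_k=(\langle v_k,x_i\rangle)_{i\le m}\in\mathcal E$. Then $\sum_k\|\phi_k\|^2\le1$. The dictionary $\mathcal D_1=\{0\}\cup\{\pm\phi_k/\|\phi_k\|\}_k$ has at most $2m+1$ elements and depends only on the sample.

Fix a network in the class, with preactivation layers $z^1,\dots,z^L$. If $\omega_j$ is row $j$ of $W_1$, then

$$
\|z_j^1\|_{\mathcal D_1}\le\sum_k|\langle\omega_j,v_k\rangle|\,\|\phi_k\|\le\|\omega_j\|_2 .
$$

Hence $Q_{\mathcal D_1}(z^1)\le r_1\le Q_1$.

**Step 3: Iterate.** Start from $\tilde z^1=z^1$. Suppose that, for some $l<L$,

$$
Q_{\mathcal D_l}(\tilde z^l)\le Q_l,\qquad\|\tilde z^l-z^l\|\le\varepsilon_1+\dots+\varepsilon_{l-1}.\tag{6}
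$$

Since $\|z^l\|\le1$, we have $\|\tilde z^l\|\le2$. Apply Lemma B.1 to $\tilde z^l$ and $W_{l+1}$, with parameters $(\mathcal D_l,Q_l,r_{l+1},\varepsilon_l,T)$. This gives $\tilde z^{l+1}$ and $\mathcal D_{l+1}$. They satisfy (6) at index $l+1$, because $z\mapsto W_{l+1}\sigma(z)$ is $1$-Lipschitz.

Given $\mathcal D_l$, there are at most $(|\mathcal D_l|+1)^{2n_l}$ possibilities for $\mathcal D_{l+1}$, where

$$
|\mathcal D_{l+1}|\le n_l\le CT^3r_lr_{l+1}/\varepsilon_l^2.
$$

**Step 4: Cover the output.** The last layer satisfies $\sum_{c=1}^K\|\tilde z_c^L\|_{\mathcal D_L}\le\sqrt{KQ_L}$. Consider the tuples in $\mathcal E^K$ with one coordinate in $\mathcal D_L$ and all others zero. There are at most $K|\mathcal D_L|$ of them, and $\tilde z^L/\sqrt{KQ_L}$ lies in their convex hull. Apply Maurey's lemma with $n_L=\lceil KQ_L/\varepsilon_L^2\rceil$. It shows that $\tilde z^L$ is within $\varepsilon_L$ of one of at most $(K|\mathcal D_L|)^{n_L}$ points determined by $\mathcal D_L$. By (5) and (6), that point is within $\varepsilon$ of $z^L$.

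Every dictionary above has size at most $D:=2m+1+CT^3\Gamma/\varepsilon^2$. Multiplying the numbers of choices and using (5), we obtain

$$
\log\mathcal N\le2\sum_{l=1}^Ln_l\log\big(K(D+1)\big)\le CT^3\frac\Gamma{\varepsilon^2}\log\big(K(D+1)\big).
$$

Since $K\le\Gamma$, this proves the proposition. ∎

*Proof of Theorem 4.1.* The margin bound is trivial if $\Gamma/\gamma^2>m$, so assume otherwise. Consider the ramp loss $\min\{1,\max\{0,1-M_f/\gamma\}\}$. It lies between $\mathbf 1\{M_f\le0\}$ and $\mathbf 1\{M_f<\gamma\}$, and it is $(2/\gamma)$-Lipschitz in $f(x)$. Proposition B.2 at radius $\gamma\varepsilon/2$ bounds the logarithm of its covering number at radius $\varepsilon\in[1/m,1]$ by $C\Gamma(\gamma\varepsilon)^{-2}\log^4(2m)$. The entropy integral with $\alpha=1/m$ gives the first claim.

Now let $K=1$, and suppose that $m$ points are $\gamma$-shattered. By Hoeffding's inequality and greedy packing, there are at least $e^{m/8}$ labelings with pairwise Hamming distances at least $m/4$. The corresponding functions are at distance at least $\gamma$ from one another in $\mathcal E$. Proposition B.2 with $\varepsilon=\gamma/3$ gives

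$$
m\le C\Gamma\gamma^{-2}\log^4(6m\Gamma/\gamma).
$$

Solving for $m$ gives the second claim. ∎

## Appendix C. Proof of Theorem 4.2

We first give the construction without normalizing the matrices.

**Proposition C.1 (Storing and decoding labels).** *Let $q,s,N,\nu$ satisfy (2), and let $A\ge1$ be an integer. There are matrices $V_1^0,V_2,V_3$ and a set $X$ of at least $AN/(20s^s)$ points of the form*

$$
(e_a,e_p,1)\in\mathbb R^A\times\mathbb R^G\times\mathbb R
$$

*with the following property. For every labeling $y:X\to\{\pm1\}$, there is a matrix $V_1$ such that $V_3\sigma(V_2\sigma(V_1x))=y(x)$ for all $x\in X$. The hidden layers have at most $2N+1$ neurons, and*

$$
\|V_1\|_{\rm op}^2,\ \|V_1^0\|_{\rm op}^2\le22\Big(\frac AN+\nu\Big),\qquad\|V_1-V_1^0\|_F^2=2A,
$$

$$
\|V_2\|_{\rm op}\le2q,\qquad\|V_3\|_{\rm op}\le4q .
$$

*Proof.* Put $b=2\sqrt\nu$.

**Step 1: Find many well-conditioned tuples of codewords.** For codewords $c_1,\dots,c_A$, let $U$ be the $N\times A$ matrix with unit columns $u_a=c_a/\sqrt N$. Call the tuple *good* if

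$$
\|Hu_a\|_\infty\le b/\sqrt N\ \text{ for all }a,\qquad\|U\|_{\rm op}^2\le t:=11A/N+\nu+1 .
$$

Choose the codewords independently at random. By Lemma A.2(4), the first condition holds with probability at least $2^{-A}$. Conditional on it, the columns remain independent.

Lemma A.2(2) gives $\mathbb E[u_au_a^\top]={\rm Id}/N$. Each column is conditioned on an event of probability at least $1/2$, so its conditional second moment is at most $2\,{\rm Id}/N$ in the semidefinite order. The matrix Chernoff bound applies with $\mu\le2A/N$, and $e\mu/t\le1/2$. The second condition therefore fails with conditional probability at most $N2^{-t}\le1/2$. Hence the tuple is good with probability at least $2^{-A-1}$.

**Step 2: Choose the shattered set.** Let $I$ be the set from Lemma A.2(3), and let $k=|I|$. The array $(c_a(p))_{a\le A,\,p\in I}$ is uniform on $\{\pm1\}^{Ak}$. Since $k\ge4$, good tuples realize at least

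$$
2^{Ak-A-1}\ge2^{Ak/2}
$$

different arrays. By the Sauer–Shelah lemma, they realize every labeling of some set of at least $Ak/10\ge AN/(20s^s)$ pairs $(a,p)$. Let $X$ consist of the corresponding points $(e_a,e_p,1)$.

It remains to construct, for every good tuple, a network that maps $(e_a,e_p,1)$ to $c_a(p)$.

**Step 3: Translate with the first layer.** Define

$$
V_1(v,v',v''):=(g,-g,v''),\qquad g:=H(Uv+bv'),
$$

and let $V_1^0$ be the same map with $U=0$. Then $\|V_1-V_1^0\|_F^2=2\|U\|_F^2=2A$. Both matrices have squared spectral norm at most

$$
2(t+b^2)=22A/N+10\nu+2\le22(A/N+\nu).
$$

On input $(e_a,e_p,1)$, the first hidden layer is $(\sigma(g),\sigma(-g),1)$. Consider the vector

$$
\psi:=H\big(\sigma(g)+\sigma(-g)\big)=H|g|,
$$

which is a fixed linear function of this layer. Lemma A.1 gives

$$
\psi(z)=c_a(p+z)/\sqrt N\qquad\text{for all }z\ne0.\tag{7}
$$

**Step 4: Count signs with the second layer.** The punctured lines $\lambda=\{\theta z:\theta\in\mathbb F_q\setminus\{0\}\}$, for $z\ne0$, partition $G\setminus\{0\}$ into $M=(N-1)/(q-1)$ sets of size $q-1$. Note that $N\le Mq\le2N$.

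Let $n_\lambda\in\{0,\dots,q-1\}$ be the number of $z\in\lambda$ with $c_a(p+z)=-1$. By Lemma A.2(1),

$$
(-1)^{n_\lambda}=c_a(p)\qquad\text{for every }\lambda.\tag{8}
$$

The second hidden layer has one neuron for each line $\lambda$ and each $j\in\{-1,0,\dots,q-2\}$. Its preactivation is

$$
-\frac12\sum_{z\in\lambda}\psi(z)+\frac{(q-1)/2-j}{\sqrt N}\cdot1\ =\ \frac{n_\lambda-j}{\sqrt N}.
$$

The left side defines $V_2$, with the constant $1$ supplied by the last neuron of the first layer. The equality follows from (7). The matrix $V_2$ does not depend on the codewords.

To bound its norm, note that the first term is a composition of five maps:

- addition of the two halves, with norm $\sqrt2$;
- the matrix $H$, with norm $1$;
- summation over the disjoint lines, with norm $\sqrt{q-1}$;
- multiplication by $-1/2$;
- $q$-fold repetition, with norm $\sqrt q$.

Its norm is thus at most $q/\sqrt2$. The second term is a single column with at most $2N$ entries, each of absolute value at most $(q+1)/(2\sqrt N)$. Therefore $\|V_2\|_{\rm op}\le(2q+1)/\sqrt2\le2q$.

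**Step 5: Average the parities.** Let $w_{-1}=1$, $w_0=-3$, and $w_j=4(-1)^{j+1}$ for $1\le j\le q-2$. The function $n\mapsto\sum_jw_j\sigma(n-j)$ equals $1$ at $n=0$. Its slopes on $[0,1],[1,2],\dots,[q-2,q-1]$ alternate between $-2$ and $2$, starting with $-2$. It therefore equals $(-1)^n$ for $n=0,\dots,q-1$.

Give neuron $(\lambda,j)$ the output weight $w_j\sqrt N/M$. By (8), the output is

$$
\frac1M\sum_\lambda\sum_jw_j\sigma(n_\lambda-j)=\frac1M\sum_\lambda(-1)^{n_\lambda}=c_a(p).
$$

Finally, $\|V_3\|_{\rm op}\le4\sqrt{Mq}\cdot\sqrt N/M=4\sqrt{Nq/M}\le4q$. ∎

*Proof of Theorem 4.2.* Throughout, $h$ is sufficiently large in terms of $\delta$.

**Step 1: Choose the code.** Let $\Lambda=\log_2h$, and let $q$ be the power of two with $\Lambda^{2/\delta}\le q<2\Lambda^{2/\delta}$. Let $N=q^s$ be the largest power of $q$ not exceeding $h/3$. Then $s\ge1$ and $N>h/(3q)$. Condition (2) holds because $2\nu\le2\Lambda<\Lambda^2\le q$. Also,

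$$
s^s\le\Lambda^s\le q^{s\delta/2}\le h^{\delta/2}.\tag{9}
$$

**Step 2: Choose the number of codewords.** Put $\kappa=1/(8\sqrt3\,q^2\gamma)$. The assumption on $\gamma$ gives

$$
\kappa^2\ge\Lambda^{4/\delta}/3072\ge132\,q.
$$

Define

$$
A:=\Big\lfloor\min\Big\{\frac d2,\ \frac{R^2\kappa^2}{132\,q}\Big\}\Big\rfloor\ge1 .
$$

Since $R^2\le h<3qN$, we have $A/N\le\kappa^2/44$. We also have $\nu<q\le\kappa^2/44$. Hence

$$
22(A/N+\nu)\le\kappa^2,\qquad2A\le R^2\kappa^2,\qquad A+N+1\le d,\qquad2N+1\le h.\tag{10}
$$

**Step 3: Normalize.** Apply Proposition C.1 and divide the inputs by $\sqrt3$. Pad the inputs and the first layer with zeros to reach dimension $d$. Set

$$
W_1=\frac{V_1}\kappa,\qquad W_1^0=\frac{V_1^0}\kappa,\qquad W_2^0=\frac{V_2}{2q},\qquad W_3^0=\frac{V_3}{4q}.
$$

By (10), these networks have width at most $h$ and belong to $\mathcal G(W^0,R)$. Their outputs on the shattered set are $\pm1/(8\sqrt3\,q^2\kappa)=\pm\gamma$.

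**Step 4: Count the points.** The definition of $A$ gives $A\ge\min\{d,R^2/\gamma^2\}/(Cq^5)$. By (9), the number of shattered points is at least

$$
\frac{AN}{20s^s}\ \ge\ \frac{h^{1-\delta/2}}{Cq^6}\min\Big\{d,\frac{R^2}{\gamma^2}\Big\}\ \ge\ h^{1-\delta}\min\Big\{d,\frac{R^2}{\gamma^2}\Big\}.
$$

The last inequality holds because $q$ is polylogarithmic in $h$. ∎

## Appendix D. Proof of Theorem 4.4

*Proof.* Let $G=\mathbb F_2^k\times\mathbb F_2^k$ and $N=4^k$. Let $p_i\in G$ have the $i$th unit vector as its first component and zero as its second. For $y\in\mathbb F_2^k$, write $\bar y=(0,y)\in G$. The elements $p_i+\bar y$ are nonzero and distinct as $(i,y)$ varies.

We use the inputs $x_i=(1,e_i)\in\mathbb R^{1+k}$ and realize the labels $(-1)^{y_i}$.

**Step 1: Combine the index and the labeling.** Define

$$
V_1(v_0,v_1,\dots,v_k):=(g,-g),\qquad g:=H\Big(v_0e_{\bar y}+\sum_iv_ie_{p_i}\Big).
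$$

Let $V_1^0$ be obtained by setting the first column to zero. It does not depend on $y$. Both matrices have spectral norm $\sqrt2$, and $\|V_1-V_1^0\|_F=\sqrt2$. On input $x_i$, Lemma A.1 with $u=e_{\bar y}$ and $b=1$ gives

$$
\psi:=H\big(\sigma(g)+\sigma(-g)\big)=e_{p_i+\bar y}+e_0.
$$

**Step 2: Read the label.** For $c\in\{0,1\}$, let $P_c$ be the coordinate projection onto the fixed set $\{p_j+\bar v: j\le k,\ v\in\mathbb F_2^k,\ v_j=c\}$. These two sets are disjoint, and neither contains $0$. Give the second layer the $4N$ preactivations

$$
(HP_0\psi,\ -HP_0\psi,\ HP_1\psi,\ -HP_1\psi).
$$

Its matrix $V_2$ has spectral norm at most $2$. Let $V_3$ put weight $1/\sqrt N$ on the first $2N$ neurons and $-1/\sqrt N$ on the others, so that $\|V_3\|_{\rm op}=2$. Since $\|He_z\|_1=\sqrt N$ for every $z\in G$, the output on $x_i$ is

$$
\frac{\|HP_0\psi\|_1-\|HP_1\psi\|_1}{\sqrt N}=(-1)^{y_i}.
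$$

**Step 3: Normalize.** Divide the inputs, $V_1$ and $V_1^0$ by $\sqrt2$, and divide $V_2$ and $V_3$ by $2$. The resulting networks belong to $\mathcal G(W^0,1)$ for a reference $W^0$ that does not depend on $y$. They realize every labeling of the $k$ points with margin $1/8$. ∎
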